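# How many neighbours can empirical Bayes use? Channel capacity and the cost of local adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An empirical Bayes estimator can use position by splitting the domain into regions, or by letting each estimate depend on neighbouring observations. We determine how far these two devices can be taken. There are $n$ independent observations. An oracle who knows the signal chooses $D\le n^{1-c}$ rectangles, for a fixed $c>0$, and in each the best rule based on a window of $k$ observations.

For a regular, identifiable and non-degenerate noise model with compact parameter set, the oracle's risk can be matched uniformly if and only if $\log(n/D)-kC\gg\sqrt{\log n}$. Here $C$ is the Shannon capacity of the noise model, and the window may have any shape. When $D=1$, a clipped form of marginal maximum likelihood, followed by resampling, reaches this limit.

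For blocks and centred cubic windows with $\log(n/D)/k\to R\in(0,\infty)$, we also characterize the minimax regret. Independent coefficients with a spatially varying prior are least favourable. For normal means of average square at most $\beta$, under squared error loss, the regret converges to $\beta\min\{(1+\beta)^{-1},e^{-2R}\}$.

*Key words and phrases.* Channel capacity; Compound decision; Empirical Bayes; Locally adaptive; Minimax regret; Universal denoising.

## 1. Introduction

Suppose that a signal or image is observed as
$$X_i=\mu_i+\epsilon_i \tag{1}$$
at the $n$ sites of a lattice, with independent $N(0,1)$ errors. Since Robbins (1951), the aim of empirical Bayes has been to do as well as the best rule $\psi(X_i)$ chosen with knowledge of $\mu$. Johnstone and Silverman (2004) learn a threshold from the data, and Jiang and Zhang (2009) learn an arbitrary rule. Neither method uses the position $i$.

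Position has been brought in by two routes. The TreeThresh method of Evers and Heaton (2009) divides the lattice into rectangles and learns a rule in each. Block and neighbourhood thresholding (Cai and Silverman 2001; Cai 2002) apply a prescribed function to groups of adjacent observations, often about $\log n$ of them. Evers and Heaton point out that local estimation fails if the regions are allowed too much freedom. This raises a basic question: how much positional structure can be learned from one noisy copy of a signal?

We answer it for an oracle who may use $D$ rectangles and, in each, any function of a window of $k$ observations. Under the assumptions of section 2, which cover (1) with bounded means, the boundary lies at
$$De^{kC}\approx n,$$
where $C$ is the capacity of the channel from $\mu_i$ to $X_i$. For non-degenerate models we give a necessary and sufficient condition. For blocks and cubic windows we also determine how much is lost beyond the boundary.

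The closest earlier work concerns universal denoising. On an alphabet of size $A$, Weissman et al. (2005) match the best sliding-window rule for windows of up to about $\log n/\log A$ sites. Moon and Weissman (2009) allow the rule to change between segments. Dembo and Weissman (2005) and Sivaramakrishnan and Weissman (2008) treat continuous observations, and Viswanathan and Ordentlich (2009) give lower bounds on the rate at which the regret decays. For normal means in blocks of size $k$, the bounds of Saha and Guntuboyina (2020) carry a factor of roughly $(\log n)^k/n$, so they do not reach $k\asymp\log n$. To our knowledge, neither the boundary nor the regret beyond it was known.

Information does set the scale in related problems. Marton and Shields (1994) show how entropy limits the estimation of block distributions of a noiseless process. Hunt, Kamb and Ganguli (2026) use mutual information to locate the patch size at which a denoiser built from clean training images starts to memorize them. Our proofs use random coding (Shannon 1948; Polyanskiy, Poor and Verdú 2010) and soft covering (Wyner 1975; Han and Verdú 1993).

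Section 2 defines the oracle and section 3 the estimators. Section 4 states the theorems, section 5 works out examples and section 6 concludes. The proofs of the theorems are in appendix A.

## 2. Local rules and the oracle

The sites form the torus $\mathbb T=(\mathbb Z/m\mathbb Z)^d$, with $d$ fixed and $n=m^d\to\infty$. The $X_i$ are independent, with densities $p_{\mu_i}$ relative to a $\sigma$-finite measure and $\mu_i\in\Theta$. An estimator chooses an action $a_i\in\mathcal A$ at each site, and its risk is $n^{-1}\sum_iE\,\ell(\mu_i,a_i)$.

For a prior $G$ on $\Theta$, let $p_G=\int p_\theta\,dG$ and let $b(G)$ be the Bayes risk from one observation. The mutual information and the capacity are
$$I(G)=\int \mathrm{KL}(p_\theta\|p_G)\,dG(\theta),\qquad C=\sup_G I(G).$$
Except in Theorem 3, we assume the following.

- **(A1)** $\Theta$ is a compact subset of a Euclidean space with at least two points. The map $\theta\mapsto p_\theta$ is Lipschitz into $L^1$, and distinct priors $G$ give distinct $p_G$.
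- **(A2)** $\mathcal A$ is a compact metric space, $\ell$ is continuous, and $\min_a\ell(\theta,a)=0$ for every $\theta$.
- **(A3)** Some prior $G^*$ attains $C$, and $q^*=p_{G^*}$ satisfies $\sup_\theta\int p_\theta^2/q^*<\infty$.

Then $0<C<\infty$. Let $\sigma^2$ be the variance of $\log\{p_\theta(X)/q^*(X)\}$ when $\theta\sim G^*$ and $X\sim p_\theta$. We call the model *non-degenerate* if $\sigma^2>0$ and $b(G^*)>0$.

A *window* is a set $W\ni0$ of $k$ sites. Its translate $v+W$ is the *patch* with *anchor* $v$. We consider two schemes.

- In the *sliding scheme*, every site is an anchor, and the patch $v+W$ is used to estimate $\mu_v$. We put $T=\{0\}$.
- In the *block scheme*, the patches tile $\mathbb T$, and each is used to estimate all of its own coefficients. We put $T=W$.

In both schemes each site $i$ equals $v+t$ for exactly one anchor $v$ and one $t\in T$. We call $i$ a *target* of $v$ and write $B(i)=v+W$. A *rule* $\psi=(\psi_t)_{t\in T}$ is a family of measurable functions, and takes the action $\psi_t(X_{v+W})$ at $v+t$.

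The oracle knows $\mu$. It partitions $\{0,\dots,m-1\}^d$ into at most $D$ rectangles and chooses one rule for the anchors in each. Let $O(\mu)$ be the infimum of the risks it can obtain. The *minimax regret* over a class $\mathcal M$ of signals is
$$\operatorname{Reg}(\mathcal M)=\inf_{\hat a}\ \sup_{\mu\in\mathcal M}\Big\{\frac1n\sum_iE\,\ell(\mu_i,\hat a_i)-O(\mu)\Big\},$$
where $\hat a$ is any estimator based on all the data. Our classes contain constant signals, so $\operatorname{Reg}\ge0$.

With $k=1$ the oracle may use the ideal partition and thresholds at which TreeThresh aims. With $D=1$ it may use any fixed block or neighbourhood thresholding rule with window $W$.

Throughout, $D\le n^{1-c}$ for a fixed $c>0$, and
$$\lambda=\log(n/D).$$
Thus $\lambda\asymp\log n$. Both $W$ and $D$ may depend on $n$.

## 3. Codebook-based estimation

In each rectangle the oracle uses the Bayes rule for the empirical distribution of the clean patches. Below the boundary, a prior with far fewer atoms gives nearly the same risk, and our estimators look for such a prior.

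Let $\Theta_n\subset\Theta$ be a $1/n$-net whose size is polynomial in $n$, and put
$$M=\lfloor e^\lambda/\log^6n\rfloor,\qquad \gamma=\lambda-8\log\log n .$$
For $\theta\in\Theta^k$, write $p_\theta$ for the product density. A *codebook* is a list of $M$ points of $\Theta_n^k$. Its rule is the Bayes rule for the uniform prior on the list.

To compare estimators we use a version of the loss estimate of Weissman et al. (2005). Call $r(\theta)=E_\theta\,\ell(\theta,\tau(X))$ a *scalar risk function*, where $\tau$ is any rule based on one observation. We show in appendix A.1 that for each $\eta>0$ there are points $\theta_1,\dots,\theta_J$ and bounded functions $h_1,\dots,h_J$ such that $\hat r=\sum_jr(\theta_j)h_j$ satisfies
$$|E_\theta\,\hat r(X)-r(\theta)|\le\eta,\qquad |\hat r|\le c_\eta, \tag{2}$$
for all $\theta$ and all scalar risk functions $r$.

Given an estimator and a site $i$, freeze all observations except $X_i$. The action at $i$ is then a scalar rule, with a known risk function $r_i$. The *estimated risk* is $n^{-1}\sum_i\hat r_i(X_i)$.

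**Algorithm A.** Minimize the estimated risk over all partitions into at most $D$ rectangles and all choices of one codebook per rectangle. Let $\eta$ tend to zero sufficiently slowly.

When $D=1$, the search can be replaced by a concave maximization.

**Algorithm B.**

1. With $q=(q^*)^{\otimes k}$, let $L_\theta(y)$ be $p_\theta(y)/q(y)$ clipped to the interval $[1/n,e^\gamma]$. Put $L_H=\int L_\theta\,dH$.
2. Find a prior $\hat H$ on $\Theta_n^k$ that maximizes $\sum_v\log L_H(X_{v+W})$.
3. Draw a codebook of $M$ independent points from $\hat H$ and apply its rule to every patch.

If $\Theta$ is finite and $k=O(\log n)$, step 2 has only polynomially many variables.

## 4. Theoretical properties

**Theorem 1 (Capacity threshold).** *Assume (A1)–(A3). In either scheme, and for windows of any shape, the following hold.*

*i. If*
$$\frac{\lambda-kC}{\sqrt\lambda}\longrightarrow\infty, \tag{3}$$
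*then $\operatorname{Reg}(\Theta^n)\to0$. This is achieved by Algorithm A, and also by Algorithm B when $D=1$. In the sliding scheme, one estimator achieves it simultaneously for all windows of at most $k$ sites.*

*ii. If the model is non-degenerate and $\lambda-kC\le z\sqrt\lambda$ along a subsequence, for a fixed $z\in\mathbb R$, then along that subsequence*
$$\liminf\operatorname{Reg}(\Theta^n)\ \ge\ b(G^*)\{1-\Phi(z\sqrt C/\sigma)\}>0,$$
*where $\Phi$ is the standard normal distribution function.*

*Hence, for non-degenerate models, (3) is necessary and sufficient for vanishing regret.*

The condition does not involve the loss, the dimension or the shape of the window. It also gives an exchange rate between the two uses of position: to first order, each doubling of the number of regions costs $(\log2)/C$ neighbours.

We now go beyond the boundary and allow a constraint on the signal. Let $g\ge0$ be a bounded measurable function on $\Theta$ that vanishes at some $\theta_0$. For $\beta>0$ put
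$$\mathcal M_\beta=\Big\{\mu\in\Theta^n:\ n^{-1}\sum_ig(\mu_i)\le\beta\Big\}.$$
The choice $g(\theta)=1\{\theta\ne0\}$ gives sparse signals. A *profile* is a family of priors $(G_i)_{i\in\mathbb T}$ with $n^{-1}\sum_i\int g\,dG_i\le\beta$. Define
$$\Gamma_n(x)=\sup_{\text{profiles}}\ \frac1n\sum_ib(G_i)\,1\Big\{\sum_{j\in B(i)}I(G_j)\ge x\Big\}.$$

**Theorem 2 (Minimax regret).** *Assume (A1)–(A3) and $\lambda/k\to R\in(0,\infty)$. Consider the block scheme, or the sliding scheme with $W$ a cube centred at $0$. For every $\varepsilon>0$,*
$$\Gamma_n(\lambda+\varepsilon k)-o(1)\ \le\ \operatorname{Reg}(\mathcal M_\beta)\ \le\ \Gamma_n(\lambda-\varepsilon k)+o(1). \tag{4}$$
*In the block scheme, if $R\ne C$, the regret converges to*
$$\rho(R)=\sup\Big\{\alpha\,b(G):\ 0\le\alpha\le1,\ \ \alpha\int g\,dG\le\beta,\ \ I(G)\ge R\Big\}, \tag{5}$$
*where the supremum of the empty set is $0$.*

The mechanism is as follows. A patch carrying more than $\lambda$ nats of information identifies its own position within its rectangle, so the oracle can look up the answer while the statistician still pays $b(G_i)$. On patches carrying less, the oracle's rule can be learned.

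The signal in Theorem 2 may have any arrangement. Even so, the worst case is given by independent coefficients with a position-dependent prior, the kind of model on which TreeThresh is built.

For normal means under a power constraint, the answer is explicit and no bound on individual coefficients is needed.

**Theorem 3 (Normal means).** *Consider model (1) with squared error loss and $\mathcal M=\{\mu\in\mathbb R^n:n^{-1}\sum_i\mu_i^2\le\beta\}$. Suppose $\lambda/k\to R\in(0,\infty)$. In the block scheme, and in the sliding scheme with a centred cube,*
$$\operatorname{Reg}(\mathcal M)\longrightarrow\beta\min\Big\{\frac1{1+\beta},\ e^{-2R}\Big\}.$$

If $R\le\frac12\log(1+\beta)$, the limit is attained by linear shrinkage, which ignores position. For larger $R$ it equals the distortion–rate function of a normal source with variance $\beta$.

## 5. Examples

**5.1. Bounded normal means.** Take model (1) with $\Theta=\mathcal A=[-A,A]$ and squared or absolute error loss. Conditions (A1) and (A2) are standard. By convexity, $\int p_\theta^2/p_G\le e^{4A^2}$ for every $G$. The argument in appendix A.1 then shows that $I$ is continuous, and (A3) follows.

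Since $G^*$ is not a point mass, $b(G^*)>0$. If $\sigma^2$ were zero, some $p_\theta$ would equal $e^Cq^*$ almost everywhere, which is impossible. So (3) is necessary and sufficient. The block length $\log n$ used in block thresholding is therefore of the largest order at which an arbitrary rule can be learned.

**5.2. Finite alphabets.** Conditions (A1) and (A3) hold for every channel matrix with linearly independent rows. Consider binary data with flip probability $\delta\in(0,1/2)$, Hamming loss and $D=1$. Then
$$C=\log2+\delta\log\delta+(1-\delta)\log(1-\delta).$$
At $\delta=1/4$, the window length $\log n/C$ is about $5.3$ times the length $\log n/\log2$ covered by Weissman et al. (2005). If $kC\ge(1+\varepsilon)\log n$, letting $z\to-\infty$ in Theorem 1 shows that the regret tends to $\delta$. This is the error rate of leaving the data untouched.

**5.3. Sparse signals.** Take model (1) with $\Theta=\{0,A\}$, $\mathcal A=[0,A]$ and squared error loss. Suppose at most $wn$ coefficients are non-zero, where $0<w\le1/2$. Write $I(u)$ and $b(u)$ for the information and Bayes risk at mixing weight $u$. Both are concave and symmetric about $1/2$, and $I$ increases strictly to $C$ on $[0,1/2]$.

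In both settings of Theorem 2, for $0<R<C$,
$$\operatorname{Reg}\longrightarrow w\,\frac{b(u^*)}{u^*},\qquad u^*=\max\{w,I^{-1}(R)\}. \tag{6}$$

To prove this, note that by Jensen's inequality a patch with information at least $kR'$ has average weight at least $I^{-1}(R')$. The targets of such patches therefore form a fraction $\alpha\le\min\{1,w/I^{-1}(R')\}$ of the sites. They contribute at most $\alpha\,b(\min\{w/\alpha,1/2\})$ to $\Gamma_n(kR')$, and this is non-decreasing in $\alpha$. Conversely, for $u\in[w,1/2]$ with $I(u)>R$, use weight $u$ on a slab or union of blocks occupying a fraction $w/u-o(1)$ of the sites, and weight zero elsewhere. Letting $R'\to R$ and $u\to u^*$ in (4) gives (6).

For $R>C$ the limit is zero, so the regret jumps by $2w\,b(1/2)$ at $R=C$. The boundary does not move as $w$ decreases, because the non-zero coefficients may gather in one dense region.

## 6. Conclusion

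Under (A1)–(A3) and non-degeneracy, the capacity of the noise model determines which combinations of regions and neighbours can be learned. For blocks and cubic windows, the regret beyond that point is the Bayes risk on the part of the signal where patches identify their own position.

There are three limitations. The results are asymptotic and give no rate for the regret. The estimators for unknown partitions, and those for Theorems 2 and 3, use exhaustive search, so we make no claim about greedy splitting. For sliding cubes, we have reduced (4) to a closed form only in particular cases.

## Appendix A. Proofs of the theorems

Constants may depend on the model, and $c_\eta$ also on $\eta$. All $o(\cdot)$ terms are uniform in the signal, the profile and the site.

### A.1. Preliminaries

The functions $I$ and $b$ are concave. The capacity-achieving output satisfies $\mathrm{KL}(p_\theta\|q^*)\le C$ for every $\theta$ (Kemperman 1974).

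*Moments and continuity.* Let $q\ge\eta q^*$ be a density. By (A3) and convexity, $\int p_G^2/q\le c_\eta$ for all $G$. By Markov's inequality, both tails of $\log(p_G/q)$ under $p_G$ are then at most $c_\eta e^{-x}$. So this variable has a uniformly bounded second moment. The same holds for $\log(p_\theta/p_G)=\log(p_\theta/q^*)-\log(p_G/q^*)$ when $\theta\sim G$ and $X\sim p_\theta$.

By (A1), $G\mapsto p_G$ is continuous from the weak topology into $L^1$. The bound on $\int p_G^2/q$ gives uniform integrability, so $\mathrm{KL}(p_G\|q)$ is continuous in $G$. Hence
$$I(G)=\int \mathrm{KL}(p_\theta\|q^*)\,dG-\mathrm{KL}(p_G\|q^*)$$
is uniformly continuous on the compact set of priors.

The scalar risk functions are uniformly bounded and equicontinuous. So $b$ is uniformly continuous too, and for each $\eta$ some finite set of scalar rules contains an $\eta$-optimal rule for every prior.

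*Proof of (2).* The functions $\theta\mapsto E_\theta h(X)$, with $h$ bounded, are dense in the continuous functions on $\Theta$. Indeed, if a signed measure annihilates them all, its positive and negative parts have equal masses and equal mixtures, so it vanishes by (A1).

Choose a continuous partition of unity $(u_j)$, with $u_j$ supported close to a point $\theta_j$, such that $|r-\sum_jr(\theta_j)u_j|\le\eta/2$ for every scalar risk function. Taking $E_\theta h_j$ uniformly close enough to $u_j$ gives (2).

*Estimating a prior.* Given $s$ observations whose parameters have empirical distribution $G$, the sample mean of $h_j$ estimates $\int u_j\,dG$ with arbitrarily small bias and variance $O(1/s)$. Refining the partition slowly gives an estimator $\hat G$ whose weak distance from $G$ tends to zero in probability, uniformly, as $s\to\infty$. The same holds if the parameters are drawn independently from $G$.

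### A.2. Three lemmas

**Lemma 1 (Selection).** *Let $\Psi$ be a finite family of estimators, in each of which any one observation affects at most $k$ actions. The minimizer of the estimated risk has risk at most*
$$\min_{\psi\in\Psi}\operatorname{risk}(\psi)+2\eta+c_\eta k\sqrt{\log(2|\Psi|)/n}.$$

*Proof.* Conditioning on all observations but $X_i$ and using (2) shows that the estimated risk has bias at most $\eta$. Changing one observation changes both the average loss and the estimated risk by at most $c_\eta k/n$. By the bounded differences inequality (McDiarmid 1989), both are sub-Gaussian about their means with variance parameter at most $c_\eta^2k^2/n$. For each of them, the expected largest deviation over $\Psi$ is therefore at most a constant times $c_\eta k\sqrt{\log(2|\Psi|)/n}$. Comparing the selected estimator with the best one gives the claim. ∎

Suppose $k=O(\log n)$ and $\Psi$ is indexed by the window, the partition and the codebooks. There are at most $n^2$ rectangles, so
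$$k^2\log(2|\Psi|)=O\{k^2(k+D+DMk)\log n\}=o(n). \tag{7}$$

For a finitely supported prior $H$ on $\Theta^k$, put $\mathcal R(\psi,H)=E\,\ell(\theta_t,\psi_t(Y))$. Here $\theta\sim H$, $Y\sim p_\theta$, and $t$ is uniform on $T$. The next lemma is a soft covering argument; see also Chatterjee and Diaconis (2018).

**Lemma 2 (Compression).** *Let $k=O(\log n)$, let $q$ be any density for a patch, and put*
$$\pi=\Pr\{\log(p_\theta(Y)/q(Y))>\gamma\}.$$
*Draw $M$ independent points from $H$ and round them to $\Theta_n^k$. For every $\eta>0$, the rule $\psi$ of this codebook satisfies, uniformly in $H$ and $q$,*
$$E\,\mathcal R(\psi,H)\le\inf_{\psi'}\mathcal R(\psi',H)+4\eta+c_\eta\{\pi+o(1)\}.$$

*Proof.* Put $f_{t,a}(y)=\int\ell(\theta_t,a)p_\theta(y)\,dH$, and let $\hat f_{t,a}$ be the corresponding average over the codebook. The two Bayes rules minimize $f_{t,a}(y)$ and $\hat f_{t,a}(y)$ over $a$. So the excess risk is at most the average over $t$ of
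$$2\int\sup_a|f_{t,a}-\hat f_{t,a}|.$$
At a cost of $4\eta$, we may restrict $a$ to a finite net depending only on $\eta$. By (A1) and (A2), rounding changes $\hat f_{t,a}$ by $o(1)$ in $L^1$. It remains to bound $E\int|f_{t,a}-\hat f_{t,a}|$ for one $a$ and unrounded points.

Split both functions according to whether $p_\theta(y)\le e^\gamma(\log n)\,p_H(y)$. Since $\Pr\{q(Y)>(\log n)p_H(Y)\}\le1/\log n$, this inequality fails with probability at most $\pi+1/\log n$. The pairs $(\theta,y)$ where it fails thus contribute at most $2(\max\ell)(\pi+1/\log n)$.

For fixed $y$, the remaining part of $\hat f_{t,a}(y)$ is unbiased for the remaining part of $f_{t,a}(y)$. Its standard deviation is at most
$$(\max\ell)\,p_H(y)\,(e^\gamma\log n/M)^{1/2}.$$
This integrates to $O\{(\log n)^{-1/2}\}$. ∎

In the lower bounds, the oracle cuts each axis into $\lfloor D^{1/d}\rfloor$ nearly equal intervals. We call the resulting rectangles *boxes*. Each has at most $4^de^\lambda$ sites.

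**Lemma 3 (False matches).** *Let $\mu_j\sim G_j$ independently, let $W'\subset W$, and for anchors $u,v$ put*
$$\Lambda_{uv}=\prod_{s\in W'}\frac{p_{\mu_{u+s}}(X_{v+s})}{p_{G_{v+s}}(X_{v+s})}.$$
*For fixed $v$, the probability that $\Lambda_{uv}>e^x$ for some $u\ne v$ in the box of $v$ is at most*
$$4^de^{\lambda-x}+|W'|^2e^{-x/3}.$$

*Proof.* Each factor involves two distinct sites, so it has mean at most one. If $u+W'$ and $v+W'$ are disjoint, the factors are independent and $E\Lambda_{uv}\le1$.

There are at most $|W'|^2$ other anchors $u$. For these, each factor shares a site with at most two other factors. The factors therefore fall into three classes, each consisting of independent variables, and Hölder's inequality gives $E\Lambda_{uv}^{1/3}\le1$. Markov's inequality and a union bound complete the proof. ∎

### A.3. Proof of Theorem 1

*Algorithm A.* Under (3), $k=O(\log n)$. Take $q=(q^*)^{\otimes k}$. For every $\theta\in\Theta^k$, the variable $\log(p_\theta(Y)/q(Y))$ has mean at most $kC$ and variance $O(k)$. Hence, for every $H$,
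$$\pi=O\{k/(\gamma-kC)^2\}\to0. \tag{8}$$
In each rectangle of the oracle's partition, apply Lemma 2 to the empirical distribution of the clean patches. This gives codebooks with total risk at most $O(\mu)+o(1)$. Lemma 1 and (7) give the same bound for Algorithm A. In the sliding scheme, (7) also allows the search to range over all windows of at most $k$ sites.

*Algorithm B.* Let $H_0$ be the empirical distribution of the clean patches and $H_1$ its rounding to $\Theta_n^k$. The average density of the observed patches is $p_{H_0}$. By (8) and (A1),
$$qL_H\le p_H+q/n\ \text{ for all }H,\qquad \|qL_{H_1}-p_{H_0}\|_1\to0. \tag{9}$$

We use the device of van de Geer (2000) for convex models. Put $\xi_H=L_H/(L_H+L_{H_1})$. Comparing $\hat H$ with $(\hat H+H_1)/2$ shows that $\log(2\xi_{\hat H})$ has a non-negative average over the observed patches. So $\xi_{\hat H}$ has average at least $1/2$.

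We claim that the average of $\xi_H$ equals $\int\xi_Hp_{H_0}+o_P(1)$, uniformly in $H$. Divide the $N\ge n/k$ anchors into at most $k^2$ classes, each with pairwise disjoint patches, and symmetrize within each class.

If $H'$ is the empirical distribution of $M$ draws from $H$, then at every point
$$E|\xi_H-\xi_{H'}|\le\frac{(e^\gamma L_H/M)^{1/2}}{L_H+L_{H_1}}.$$
Hence $E|\xi_H-\xi_{H'}|\le\zeta$, where $\zeta=\min\{1,(e^\gamma/(ML_{H_1}))^{1/2}\}$. Given the data in a class, every $H$ can therefore be replaced by a codebook, with total error at most the sum of $\zeta$ over the class.

Apply the maximal inequality for Rademacher sums to the $|\Theta_n|^{kM}$ codebooks, and the Cauchy–Schwarz inequality across classes. The expected uniform deviation is at most
$$2\int\zeta p_{H_0}+O\big(k\sqrt{kM\log n/N}\big).$$
The second term tends to zero. So does the first, because by (9) the set $\{L_{H_1}<1/\log n\}$ has probability $o(1)$ under $p_{H_0}$, and $\zeta=o(1)$ outside it. This proves the claim.

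Using (9) and $xy/(x+y)\le\sqrt{xy}/2$, we obtain
$$\tfrac12-o_P(1)\le\int\xi_{\hat H}\,qL_{H_1}\le\tfrac12\int\sqrt{p_{\hat H}\,p_{H_0}}+o(1).$$
Thus $\|p_{\hat H}-p_{H_0}\|_1\to0$ in probability.

By (2), $\mathcal R(\psi,H)$ is within $\eta$ of the $p_H$-mean of a function that is bounded by $c_\eta$ and does not depend on $H$. Hence $\sup_\psi|\mathcal R(\psi,\hat H)-\mathcal R(\psi,H_0)|\to0$ in probability. By Lemma 2 and (8), the rule $\psi$ drawn in step 3 satisfies $E\,\mathcal R(\psi,H_0)\le O(\mu)+o(1)$.

Finally, the deviation bound in the proof of Lemma 1 is uniform over codebooks. So the expected loss of $\psi$ on the observed data differs from $E\,\mathcal R(\psi,H_0)$ by $o(1)$.

*Part ii.* Draw the $\mu_i$ independently from $G^*$. Every estimator then has average risk at least $b(G^*)$. Choose $W'\subset W$ with $k'=\lceil(\lambda-z\sqrt\lambda)/C\rceil$ sites, and put $x=\lambda+\lambda^{1/4}$.

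In each box, let the oracle use the following rule. Given a patch $y$, find the first anchor $u$ in the box with
$$\prod_{s\in W'}p_{\mu_{u+s}}(y_s)/q^*(y_s)>e^x,$$
and at offset $t$ take an action of zero loss for $\mu_{u+t}$. If there is no such anchor, apply the scalar Bayes rule for $G^*$ to $y_t$.

By Lemma 3, a wrong anchor qualifies with probability $o(1)$. For the true anchor, $\log\Lambda_{vv}$ is a sum of $k'$ independent, identically distributed terms with mean $C$ and variance $\sigma^2$. By the central limit theorem, it exceeds $x$ with probability tending to $1-\Phi(z\sqrt C/\sigma)$. This remains true conditionally on $(\mu_{v+t},X_{v+t})$, which affects at most one term.

The average risk of this rule is therefore at most $b(G^*)\Phi(z\sqrt C/\sigma)+o(1)$. Subtracting this from $b(G^*)$ proves part ii. ∎

### A.4. Proof of Theorem 2

We divide the lattice into *cells*. In the block scheme they are the blocks. In the sliding scheme, with $k=K^d$, they are products of intervals of lengths between $\lfloor\sqrt K\rfloor$ and $2\lfloor\sqrt K\rfloor$. In both cases:

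- the size of the smallest cell tends to infinity;
- each patch is a union of whole cells together with $o(k)$ further sites;
- $B(i)$ contains the cell of $i$, and differs from $B(i')$ in $o(k)$ sites whenever $i'$ is in that cell.

For a profile, write $\mathcal I_v=\sum_{j\in v+W}I(G_j)$.

*Upper bound.* Fix $\mu\in\mathcal M_\beta$, and let $G_j$ be the empirical distribution of $\mu$ on the cell of $j$. This is a profile. Estimating it on the whole cells of a patch gives a statistic $\hat{\mathcal I}_v$ with $E|\hat{\mathcal I}_v-\mathcal I_v|=o(k)$.

Apply Lemma 1 within each cell to finite families of nearly optimal scalar rules. This gives a *cellwise estimator* whose average risk on the cell of $j$ is at most $b(G_j)+o(1)$.

For each partition and choice of codebooks, form a hybrid estimator. At the targets of $v$ it uses the codebook rule if $\hat{\mathcal I}_v\le\lambda-\varepsilon k/2$, and the cellwise estimator otherwise. Each action depends only on its own patch. By Lemma 1 and (7), it suffices to find one good hybrid.

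Define two overlapping, non-random sets of anchors:
$$\mathcal V_-=\{v:\mathcal I_v\le\lambda-\varepsilon k/4\},\qquad \mathcal V_+=\{v:\mathcal I_v\ge\lambda-3\varepsilon k/4\}.$$
Outside $\mathcal V_-$ the codebook is used with probability $o(1)$. Outside $\mathcal V_+$ the same is true of the cellwise estimator. The loss is bounded and non-negative. So, up to $o(1)$, the hybrid's risk is at most the contribution of the cellwise estimator on $\mathcal V_+$ plus that of the codebook rules on $\mathcal V_-$.

If a cell contains a target of $\mathcal V_+$, then for large $n$ all its sites $i$ satisfy $\sum_{j\in B(i)}I(G_j)\ge\lambda-\varepsilon k$. Summing over these cells bounds the first contribution by $\Gamma_n(\lambda-\varepsilon k)+o(1)$.

For the second, fix $\eta<\min(1/2,\varepsilon/32)$. For any prior $G$, the density $q=(1-\eta)p_G+\eta q^*$ satisfies
$$\int \mathrm{KL}(p_\theta\|q)\,dG<I(G)+2\eta .$$
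With $q$ fixed, this persists in a neighbourhood of $G$. By compactness, a finite set of such densities serves all priors.

Let $q_v$ be the product density that uses an appropriate member of this set on each whole cell of $v+W$, and $q^*$ at the other sites. For $v\in\mathcal V_-$ and $\theta=\mu_{v+W}$, the variable $\log(p_\theta(Y)/q_v(Y))$ has variance $O(k)$ and mean at most
$$\mathcal I_v+2\eta k+o(k)\le\lambda-\varepsilon k/8 .$$

A patch contains $o(k)$ cells, and in the sliding scheme the grid can cut it in only $e^{O(\sqrt K\log K)}$ ways. So all the $q_v$ belong to a family of $e^{o(k)}$ densities. Let $q$ be the average of this family, so that $q\ge e^{-o(k)}q_v$.

Since $\gamma=\lambda-o(k)$, Chebyshev's inequality gives $\pi=O(1/k)$ for every prior supported on clean patches anchored in $\mathcal V_-$. In each of the oracle's rectangles, apply Lemma 2 to the empirical distribution of those patches. The resulting codebooks contribute at most $O(\mu)+o(1)$ on $\mathcal V_-$. This proves the upper bound in (4).

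*Lower bound.* Start with a profile that nearly attains $\Gamma_n(\lambda+\varepsilon k)$. Average it over each cell, and then mix each prior with the point mass at $\theta_0$, giving that point a small weight $\eta$. By concavity and the properties of the cells, the new profile $(G_i)$ satisfies
$$\frac1n\sum_ib(G_i)\,1\Big\{\sum_{j\in B(i)}I(G_j)\ge\lambda+\tfrac34\varepsilon k\Big\}\ \ge\ (1-\eta)\Gamma_n(\lambda+\varepsilon k)-o(1). \tag{10}$$
Draw $\mu_i\sim G_i$ independently. The mean of $n^{-1}\sum_ig(\mu_i)$ is at most $(1-\eta)\beta$, so $\Pr(\mu\in\mathcal M_\beta)\to1$. Every estimator has average risk at least $n^{-1}\sum_ib(G_i)$.

The oracle's rule cannot refer to position within a box, so it must estimate the profile from the patch. In the block scheme, estimate $G_j$ from the other sites of the block. In the sliding scheme, use the other sites of a cube of side about $K^{1/4}$ centred at $j$, whenever this cube lies in the patch. For all but $o(k)$ sites of each patch, the small cube lies in the patch and in a single cell.

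Summing $I(\hat G_j)$ therefore gives a fixed function $\tilde{\mathcal I}$ of the patch with $E|\tilde{\mathcal I}-\mathcal I_v|=o(k)$. Also, at all but $o(n)$ targets $i$, a nearly optimal scalar rule for $\hat G_i$ has average risk at most $b(G_i)+o(1)$.

Let the oracle use this scalar rule if $\tilde{\mathcal I}<\lambda+\varepsilon k/2$. Otherwise it finds the anchor $u$ in the box that maximizes $p_{\mu_{u+W}}(y)$, and takes actions of zero loss for $\mu_{u+t}$, $t\in T$.

Suppose $\mathcal I_v\ge\lambda+\varepsilon k/4$. With $W'=W$, the variable $\log\Lambda_{vv}$ has mean $\mathcal I_v$ and variance $O(k)$. Chebyshev's inequality and Lemma 3, with $x=\lambda+\varepsilon k/8$, show that the search returns $v$ with probability $1-o(1)$. If instead $\mathcal I_v<\lambda+\varepsilon k/4$, the search is used with probability $o(1)$. In both cases it contributes $o(1)$ to the risk.

If $\mathcal I_v\ge\lambda+3\varepsilon k/4$, the scalar rule is used with probability $o(1)$. So the average regret of every estimator is at least the left side of (10), less $o(1)$. The event $\mu\notin\mathcal M_\beta$ contributes $o(1)$ because the loss is bounded. Letting $\eta\to0$ proves (4).

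*The block formula.* Given a profile, let $\alpha$ be the fraction of blocks with $\mathcal I_v\ge kR'$, and let $G$ be the average prior on them. Concavity gives $I(G)\ge R'$ and $\Gamma_n(kR')\le\rho(R')$. Conversely, using a feasible $G$ on $\lfloor\alpha n/k\rfloor$ blocks and $\theta_0$ elsewhere gives $\Gamma_n(kR')\ge\rho(R')-o(1)$.

It remains to show that $\rho$ is continuous away from $C$. It is non-increasing, and vanishes above $C$. For $R<C$ and small $\varepsilon$, take $(\alpha,G)$ feasible at $R-\varepsilon$ and put $\eta=2\varepsilon/(C-R+\varepsilon)$. The prior $(1-\eta)G+\eta G^*$, with fraction $\alpha\beta/(\beta+\eta\sup g)$, is feasible at $R+\varepsilon$. Hence $\rho(R+\varepsilon)\ge\{1-O(\varepsilon)\}\rho(R-\varepsilon)$. ∎

### A.5. Proof of Theorem 3

Put $\beta^*=\max(\beta,e^{2R}-1)$. The asserted limit is $\beta/(1+\beta^*)$.

*Lower bound.* Fix $\beta_1>\beta^*$, and let $G$ be the law of $\theta\sim N(0,\beta_1)$ clipped to $[-A,A]$. Mutual information is weakly lower semicontinuous and $\frac12\log(1+\beta_1)>R$, so $I(G)>R$ for large $A$. Using the Bayes rule of $G$ under the normal prior shows that
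$$b(G)\ge\frac{\beta_1}{1+\beta_1}-E\big[(|\theta|+A)^2;\ |\theta|>A\big].$$

Apply Theorem 2 with $\Theta=\mathcal A=[-A,A]$ and $g(\theta)=\theta^2$. For these signals, restricting actions to $[-A,A]$ costs nothing. Use $G$ on a slab or union of blocks occupying a fraction $\beta/\beta_1-o(1)$ of the sites, and zero elsewhere. All but $o(n)$ of these sites have their whole patch in that set. So $\liminf\operatorname{Reg}\ge(\beta/\beta_1)\,b(G)$. Let $A\to\infty$ and then $\beta_1\downarrow\beta^*$.

*Upper bound.* If $\beta^*=\beta$, the estimator $\beta X/(1+\beta)$ has risk at most $\beta/(1+\beta)$, which suffices. Otherwise fix $\beta<\beta_1<\beta_2<\beta^*$.

We first reduce the codebook rules to a bounded loss. Write an estimate as $X_i+a$. For a Bayes rule, $-a$ is the posterior mean of the error $\epsilon_i$. By Jensen's inequality, clipping $a$ to $[-A,A]$ raises its risk by at most $E(|\epsilon_i|-A)_+^2$. For $|a|\le A$, use the loss
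$$\tilde\ell(\theta,x,a)=\min\{(x+a-\theta)^2,A'\}.$$
It differs from the true loss by at most $\{(|\epsilon_i|+A)^2-A'\}_+$. Both errors have arbitrarily small mean if we take $A$, and then $A'$, large.

The loss $\tilde\ell$ is bounded, and Lipschitz in $(\theta,a)$ uniformly in $x$. So the proof of Lemma 2 applies to it, with $\Theta_n$ a $1/n$-net of $[-\log n,\log n]$.

Its scalar risk functions are uniformly bounded and Lipschitz on $\mathbb R$. Choose a Schwartz kernel $\chi$ with integral one and compactly supported Fourier transform, scaled so that $|\chi*r-r|\le\eta$ for all of them. Then $\chi=\phi*h$ for an integrable $h$, where $\phi$ is the standard normal density. So $\hat r=h*r$ satisfies (2) on all of $\mathbb R$, and Lemma 1 applies too.

Let $e_v=k^{-1}\|\mu_{v+W}\|^2$ and $\hat e_v=k^{-1}\|X_{v+W}\|^2-1$. The hybrid uses a codebook rule when $\hat e_v\le(\beta_1+\beta_2)/2$, and the estimate $\beta_1X_i/(1+\beta_1)$ otherwise. To select among hybrids, apply Lemma 1 with the linear branch replaced by $a=0$. This alters the loss of every hybrid by the same amount, so the comparison is unaffected.

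The statistic $\hat e_v$ has mean $e_v$ and variance $(2+4e_v)/k$. So the linear branch has probability $O(1/k)$ when $e_v<\beta_1$, as does the codebook branch when $e_v>\beta_2$. By the Cauchy–Schwarz inequality, these events contribute $O(k^{-1/2})(1+\mu_i^2)$ at site $i$, which averages to $o(1)$.

If $e_v\le\beta_2$, the clean patch lies in $[-\log n,\log n]^k$ for large $n$. With $q$ the density of $N(0,1+\beta_2)^{\otimes k}$, the log-likelihood ratio has variance $O(k)$ and mean at most $\frac k2\log(1+\beta_2)$. Since $\frac12\log(1+\beta_2)<R$, we have $\pi\to0$. By Lemma 2, suitable codebooks contribute at most $O(\mu)+o(1)$ on these patches, apart from the two truncation errors.

Finally, by Markov's inequality the targets of patches with $e_v\ge\beta_1$ form a fraction at most $\beta/\beta_1$ of the sites. On them the linear estimate contributes at most
$$\Big(\frac{\beta_1}{1+\beta_1}\Big)^2\frac{\beta}{\beta_1}+\frac{\beta}{(1+\beta_1)^2}=\frac{\beta}{1+\beta_1}.$$
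Letting the truncation errors tend to zero and $\beta_1\uparrow\beta^*$ completes the proof. ∎
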